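# Tree routing in arbitrary networks under strict economies of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini, Oriolo, Sanità, and Theis showed that symmetric virtual private network design with concave costs always has an optimal tree solution. We ask which concave costs make trees optimal, up to a constant factor, for *every* network and *every* set of traffic demands. We prove that these are exactly the nondecreasing concave costs with strict economies of scale: $f(tx)\le \beta t^\alpha f(x)$ for some $\alpha<1$, some $\beta$, and all $x>0$, $t\ge1$. For such a cost, any given capacitated network can be replaced in polynomial time by one of its own spanning trees. The tree, with new capacities, carries all the traffic that the network could carry and costs only a constant factor more. It follows that every capacitated graph has a random spanning tree whose congestion on each edge has bounded $\alpha$th moment, for any fixed $\alpha<1$.

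**Key words.** network design, tree routing, concave cost, spanning tree, congestion

**AMS subject classifications.** 90C27, 68M10, 68W25

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with edge costs $c\in\mathbb Q_+^E$. A *universe* $\mathcal D$ is a nonempty compact set of nonnegative demand vectors $D=(d_{uv})$, indexed by the unordered pairs of vertices. Let $f:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing, with $f(0)=0$ and $f(x)>0$ for $x>0$.

In the *concave robust network design* problem, we seek capacities $\gamma\in\mathbb R_+^E$ within which each $D\in\mathcal D$ can be routed, at minimum cost
$$\sum_{e\in E}c_ef(\gamma_e).$$
The linear version is due to Ben-Ameur and Kerivin [6]. The concave virtual private network (VPN) problem of [10] has the *hose* universe, given by an upper bound on the total traffic at each vertex. Multicommodity buy-at-bulk has a universe consisting of one point.

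There are several routing models. In *single-path* routing each pair uses one path, fixed in advance. In *dynamic* routing each $D$ may use its own fractional flow. In either case $\gamma$ satisfies the *cut condition*: the capacity of each cut is at least the largest demand across it. A *tree solution* sends all traffic along one spanning tree of $G$, some of whose edges may receive capacity zero. The corresponding optima satisfy
$$\mathrm{OPT}_{\rm cut}\le \mathrm{OPT}_{\rm dynamic}\le \mathrm{OPT}_{\rm path}\le \mathrm{OPT}_{\rm tree}.$$

We say that $f$ has *strict economies of scale* if there are $\alpha<1$ and $\beta\ge1$ such that
$$f(tx)\le\beta t^\alpha f(x)\qquad\text{for all }x>0,\ t\ge1.\tag{1.1}$$
Examples are the powers $x^\alpha$ with $0<\alpha<1$, fixed charges, and finite sums of these. Functions that are linear near zero, such as $\min\{x,1\}$, are excluded.

**Theorem 1.1.** *The following are equivalent, where the constants may depend on $f$ only.*

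1. *The function $f$ has strict economies of scale.*
2. *$\mathrm{OPT}_{\rm tree}=O(\mathrm{OPT}_{\rm cut})$ for all $(G,c,\mathcal D)$.*
3. *$\mathrm{OPT}_{\rm tree}=O(\mathrm{OPT}_{\rm path})$ for all $(G,c,\mathcal D)$.*

*Under (1.1), the constant in 2 is $\beta$ times a polynomial in $1/(1-\alpha)$. Moreover, given any $\gamma$ satisfying the cut condition, a tree whose cost is within this factor of the cost of $\gamma$ can be found in deterministic polynomial time.*

We call statement 2 the *approximate tree routing property*.

### 1.1. Previous work

For the hose universe, the equality $\mathrm{OPT}_{\rm tree}=\mathrm{OPT}_{\rm path}$ was proved by Goyal, Olver, and Shepherd [13] for linear costs. Fiorini et al. [10] extended it to concave costs. For asymmetric hoses with concave costs, Rothvoß and Sanità [17] showed that trees lose at most a factor of 2 against single-path routing. These results depend on the special form of the universe.

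For general universes and linear costs, both $\mathrm{OPT}_{\rm tree}/\mathrm{OPT}_{\rm path}$ and $\mathrm{OPT}_{\rm path}/\mathrm{OPT}_{\rm dynamic}$ can be $\Omega(\log n)$ [12]. Upper bounds come from tree embeddings, which Awerbuch and Azar [4] applied to concave costs. Trees that need not be subgraphs of $G$ achieve expected stretch and congestion $O(\log n)$ [9, 16].

Finding such trees *inside* $G$ has been a separate and harder problem. A long line of work, including [2, 8, 1], reached stretch $O(\log n\log\log n)$, which transfers to congestion [3]. A recent preprint of Hajiaghayi [14] gives logarithmic bounds. Combined with Jensen's inequality, logarithmic congestion yields a gap of $O(\log^\alpha n)$ for $f(x)=x^\alpha$. This is the best earlier bound that we know for general graphs and universes. Fractional moments of stretch were studied by Cohen et al. [7], also with bounds that grow with $n$.

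### 1.2. Our contribution

First, we remove the dependence on $n$ under strict economies of scale. The tree is a subgraph of $G$, the universe is arbitrary, and the comparison holds even against dynamic routing. The algorithm converts a given solution into a tree; we do not address how to find a cheap solution to start from.

Second, we obtain random spanning trees with bounded fractional moments of congestion in every graph, and of edge stretch in every planar graph.

Third, we show that no other concave cost has the approximate tree routing property.

### 1.3. Outline

In section 2 we derive the upper bound from a statement about loads truncated at a threshold $k$. For these we lose a factor polylogarithmic in $k$ and independent of $n$. Splitting a concave cost into truncated linear costs is a familiar device (see, e.g., [11]), as is recursion on contracted graphs [2].

Section 3 proves the truncated statement. We grow sets resembling the cones of [8] and the petals of [1], and choose their boundaries by region growing [15]. Such decompositions normally pay at every distance scale. To avoid this, we group the edges beforehand into bundles, smallest first, in a way reminiscent of the removal of dense balls in [5]. A cut either avoids the dense bundles, or is paid for by laying a tree path through them. A bundle can pay in the latter way only once.

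Section 4 proves the converse.

### 1.4. Conventions and oracles

We allow parallel edges and refer to $c_e$ as the *length* of $e$. For an edge $g$ of a spanning tree $T$, let $\operatorname{cut}_T(g)$ be the set of edges of $G$ joining the two components of $T-g$. We call $\gamma(\operatorname{cut}_T(g))$ the *$\gamma$-load* of $g$.

If $\gamma$ satisfies the cut condition, then giving each edge of $T$ its $\gamma$-load as capacity yields a feasible tree solution. Hence the algorithm needs no access to $\mathcal D$.

The function $f$ is given by a value oracle whose answers have polynomial size, and $\alpha$ is fixed. Increasing $\alpha$ preserves (1.1), so we take it rational and at least $1/2$. All $O(\cdot)$ constants below are absolute.

## 2. The approximate tree routing property

We treat powers in section 2.1, and then reduce the general case to them in section 2.2.

### 2.1. The case of power costs

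**Theorem 2.1.** *Let $1/2\le\alpha<1$. Given $G$ and $c,\gamma\ge0$, one can find in polynomial time a spanning tree $T$ with*
$$\sum_{g\in T}c_g\,\gamma(\operatorname{cut}_T(g))^\alpha\le C_\alpha\sum_{e\in E}c_e\gamma_e^\alpha ,$$
*where $C_\alpha$ is bounded by a polynomial in $1/(1-\alpha)$.*

The main ingredient is the following result, proved in section 3.

**Theorem 2.2.** *There are constants $L_0,C_0$ with the following property. Let $L\ge L_0$ be an integer, $k=2^L/L^5$, and $\sigma=C_0L^{11}$. Suppose that $c>0$, $x\ge0$, and $x_e\ge w>0$ on the edges of some spanning tree. Then one can find in polynomial time a spanning tree $T$ with*
$$\sum_{g\in T}c_g\min\{x(\operatorname{cut}_T(g)),kw\}\le\sigma\sum_{e\in E}c_ex_e.\tag{2.1}$$

Put $q=16\sigma k$, and take the least $L\ge L_0$ for which $q^{1-\alpha}\ge72\sigma^2$. Then $L=O\big(\frac1{1-\alpha}\log\frac2{1-\alpha}\big)$ and $q^{1-\alpha}=O(\sigma^2)$.

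We apply Theorem 2.2, keep the lightly loaded edges, and redesign the heavily loaded parts with $w$ multiplied by $q$. An *instance* $(G,c,\gamma,F,w)$ has positive lengths, a spanning tree $F$, and a number $w>0$. We define
$$\operatorname{cost}_w(T)=\sum_{g\in T}c_g\big(w+\gamma(\operatorname{cut}_T(g))\big)^\alpha .$$

**Algorithm 1.** Spanning tree for an instance $(G,c,\gamma,F,w)$.

1. Set $x_e=\min\{\gamma_e,qw\}$, and add $w$ to $x_e$ for $e\in F$. Let $Y=\sum_ec_ex_e$.
2. If $\gamma(E)\le w$, let $T_0=F$. Otherwise obtain $T_0$ from Theorem 2.2. Root $T_0$ anywhere and set $T=T_0$.
3. Call an edge of $T_0$ *light* if its $x$-load is less than $kw$. The nontrivial components formed by the other edges of $T_0$ are the *bags*. For a bag $H$ with top vertex $o_H$, let $D_H$ consist of $o_H$ and its descendants in $T_0$.
4. Process the bags from the bottom up. For a bag $H$ and a vertex $u$, let $\pi(u)$ be the vertex of $H$ nearest to $u$ in the current tree $T$.
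   - Form a graph $G_H$ on $V(H)$. Each edge $e=uv$ of $G[D_H]$ with $\pi(u)\ne\pi(v)$ gives an edge $\pi(u)\pi(v)$ of weight $\gamma_e$ and length $c'_e=c_e+d_T(u,\pi(u))+d_T(v,\pi(v))$.
   - Solve $(G_H,c',\gamma,H,qw)$ recursively, obtaining $T_H$.
   - In $T$, replace $E(H)$ by the edges of $G$ corresponding to $T_H$.
5. Return $T$.

In both cases of step 2, (2.1) holds for $T_0$. In the first case there are no bags. The sets $D_H$ form a laminar family. Processing $H$ exchanges one spanning tree of $G[D_H]$ for another and deletes no light edge. Each edge of $G$ occurs in at most one graph $G_H$.

**Lemma 2.3.** *The bags have total length at most $\sigma Y/(kw)$. Moreover,*
$$\operatorname{cost}_w(T)\le\sigma Yw^{\alpha-1}+\sum_H\operatorname{cost}_{qw}(T_H),\tag{2.2}$$
$$c(T)\le\sigma Y/w+\sum_Hc'(T_H),\tag{2.3}$$
$$\sum_H\sum_{e\in G_H}\gamma_e(c'_e-c_e)\le\sigma Y+kw\sum_Hc'(T_H).\tag{2.4}$$

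*Proof.* The first assertion and (2.3) follow from (2.1), because every $x$-load is at least $w$.

No truncated edge crosses the cut of a light edge, and $F$ crosses every cut. So the $x$-load $\ell$ of a light edge is at least $w$ plus its $\gamma$-load. Since $\ell^\alpha\le w^{\alpha-1}\ell$, the light edges contribute at most $\sigma Yw^{\alpha-1}$ to $\operatorname{cost}_w(T_0)$.

Consider the processing of $H$. The edges leaving $D_H$ have total weight less than $kw$. Thus the new $\gamma$-load $\ell_e$ of an edge $e\in T_H$ exceeds its load in $G_H$ by at most $kw$.

Every cut is the symmetric difference of the fundamental cuts of the tree edges that it contains. Apply this in the new tree to the old cut of an edge $g\in T\setminus E(H)$. It shows that the load of $g$ increases by at most $\sum\ell_e$, summed over the edges $e=uv\in T_H$ whose old tree path contains $g$. For each such $e$, the edge $g$ lies between $u$ and $\pi(u)$ or between $v$ and $\pi(v)$.

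By subadditivity of $t^\alpha$, the new edges and the load increases together cost at most
$$\sum_{e\in T_H}c'_e(w+\ell_e)^\alpha\le\operatorname{cost}_{qw}(T_H).$$
This proves (2.2).

For (2.4), note that after a bag $H'$ is processed, the distance from $u\in D_{H'}$ to $o_{H'}$ is at most its previous distance to $H'$ plus $c'(T_{H'})$. By induction, when $H$ is processed, $d_T(u,\pi(u))$ is at most the length of the light edges on the $T_0$-path from $u$ to $\pi(u)$, plus $c'(T_{H'})$ for each bag $H'\neq H$ met by this path.

After weighting by $\gamma_e$, the light edges contribute at most $\sigma Y$. An edge $e$ for which $H'$ is counted leaves $D_{H'}$, and such edges have total weight less than $kw$. ∎

*Proof of Theorem 2.1.* Treat the components of the support of $\gamma$ separately, and afterwards join their trees by edges of load zero. We may thus assume $\gamma>0$. The case $c=0$ is trivial. Otherwise, make all lengths positive while at most doubling $\sum_ec_e\gamma_e^\alpha$.

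Run Algorithm 1 with any spanning tree $F$ and $w_0=\min_e\gamma_e$. Instances at depth $j$ have parameter $w_j=q^jw_0$ and are vertex-disjoint. The recursion stops once $w_j\ge\gamma(E)$, so it takes polynomial time.

Let $Y_j$ be the sum of $Y$ over the instances at depth $j$, and let $\Lambda_j$ be the total length of the trees they return. Put $\Psi=\sum_jw_j^{\alpha-1}Y_j$. By (2.2), the output costs at most $\sigma\Psi$. By (2.3), $\Lambda_j\le\sigma\sum_{m\ge j}Y_m/w_m$, and therefore
$$\sum_jw_j^\alpha\Lambda_j\le2\sigma\Psi.\tag{2.5}$$

The bound on the length of the bags and (2.4) give
$$Y_{j+1}\le\sum_ec_e\min\{\gamma_e,w_{j+2}\}+16\sigma^2Y_j+\sum_{i\le j}(\sigma Y_i+kw_i\Lambda_{i+1}),\tag{2.6}$$
where $c$ denotes the original lengths. Summing geometric series, we have
$$X:=w_0^\alpha c(F)+\sum_{j\ge0}w_j^{\alpha-1}\sum_ec_e\min\{\gamma_e,w_{j+1}\}\le5q^{1-\alpha}\sum_ec_e\gamma_e^\alpha .$$

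Multiply (2.6) by $w_{j+1}^{\alpha-1}$, sum over $j$, and use (2.5). This gives
$$\Psi\le X+(16\sigma^2+2\sigma)q^{\alpha-1}\Psi+\frac{2k}{q}\,2\sigma\Psi\le X+\frac\Psi2 .$$
Hence $\Psi\le2X$, and $C_\alpha=O(\sigma^3)$. ∎

### 2.2. General costs and random trees

*Proof of Theorem 1.1, upper bound.* Assume (1.1), and let $\gamma$ satisfy the cut condition. Choose rationals $\gamma'_e$ between $f(\gamma_e)^{1/\alpha}$ and $2f(\gamma_e)^{1/\alpha}$.

Let $C$ be a set of edges with $s=\gamma(C)>0$. For each $e\in C$, (1.1) gives
$$(\gamma_e/s)\,(f(s)/\beta)^{1/\alpha}\le\gamma'_e .$$
Summing over $C$ yields $f(\gamma(C))\le\beta\gamma'(C)^\alpha$. Hence the tree that Theorem 2.1 provides for $\gamma'$ satisfies
$$\sum_{g\in T}c_gf\big(\gamma(\operatorname{cut}_T(g))\big)\le2\beta C_\alpha\sum_ec_ef(\gamma_e).$$
This proves that 1 implies 2, along with the algorithmic claim. Clearly 2 implies 3. ∎

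As in [10], a statement valid for all $c\ge0$ can be read as a statement about the dominant of a polytope.

**Corollary 2.4.** *Let $1/2\le\alpha<1$.*

(i) *Every connected graph with capacities $\gamma>0$ has a random spanning tree $T$ such that, for every edge $e$,*
$$\mathbb E\Big[\big(\gamma(\operatorname{cut}_T(e))/\gamma_e\big)^\alpha\Big]\le C_\alpha ,$$
*where edges outside $T$ have load zero.*

(ii) *Every connected planar graph with lengths $\ell>0$ has a random spanning tree $T$ such that $\mathbb E[(d_T(u,v)/\ell_{e})^\alpha]\le C_\alpha+1$ for every edge $e=uv$.*

*Proof.* Consider the convex hull of the vectors $(\gamma(\operatorname{cut}_T(e))^\alpha)_{e\in E}$ over all spanning trees $T$. By Theorem 2.1, no nonnegative $c$ separates $(C_\alpha\gamma_e^\alpha)_{e\in E}$ from the dominant of this hull. So this vector belongs to the dominant, which is (i).

For (ii), use planar duality (cf. [3]). Apply (i) to the dual graph with capacities $\ell$, and let $T$ be the complement of the dual tree. The fundamental cycle of an edge $e\notin T$ is dual to its fundamental cut in the dual tree. ∎

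## 3. An algorithm for truncated loads

We now prove Theorem 2.2. Rescale $x$ so that $w=L^5$, and let $F$ be a spanning tree on which $x\ge L^5$. Set
$$K=2^L=kw,\qquad\varepsilon=K^{-3},\qquad M=10^5L^3 .$$
The *volume* of an edge is $c_ex_e$, and $Y$ denotes the total volume. We assume throughout that $L$ is sufficiently large.

### 3.1. Bundles

Let $G[P]$ be connected, and let $E'$ be a set of its edges. We construct a *hierarchy* of subsets of $E'$, called *bundles*. Each bundle has a *level* in $\{0,\dots,L\}$, a *size* that is an integer power of two, and a vertex set called its *frame*.

The bundles of level 0 are the singletons $\{e\}$. The size of $\{e\}$ lies in $[c_e,2c_e)$, and its frame consists of the ends of $e$.

Given level $i<L$, go through the powers of two $r$ in increasing order and, for each $r$, through all $y\in P$. Collect the level-$i$ bundles that have no parent yet, have size at most $r$, and have their frames inside the ball of radius $r/2$ around $y$ in $G[P]$. If their total volume is at least $2^{i+1}r$, make their union their *parent*. It has level $i+1$, size $r$, and this ball as its frame. Only polynomially many values of $r$ matter.

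The following properties are immediate.

**(B1)** A frame induces a connected graph whose diameter is at most the size of the bundle. Frames and sizes do not shrink from child to parent. A bundle of level $i\ge1$ and size $r$ has volume at least $2^ir$.

**(B2)** Fix $i<L$, a power of two $r$, and a ball of radius $r/2$. Consider the level-$i$ bundles of size at most $r$ with frames in this ball and with no parent of size at most $r$. Their total volume is less than $2^{i+1}r$.

### 3.2. Pieces and requests

A *piece* is a vertex set $P$ inducing a connected graph, together with a hierarchy and an initial *root tree* $R_P\subseteq G[P]$. The first piece is $V$, with a single root vertex and a hierarchy on all of $E$.

While processing $P$, we maintain a root tree $A\supseteq R_P$ and a set $U$ of remaining vertices, initially $P\setminus V(R_P)$. The *height* $\eta(z)$ is the distance from $z$ to $A$ in $G[U\cup V(A)]$.

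As long as $U\neq\emptyset$, we make a *step*, whose *scale* $h$ is the maximum height. The step finds a path $Q$ in $G[U]$, called its *spine*. The *stem* is a shortest path from a lowest vertex of $Q$ to $A$. Let $R$ be the union of spine and stem, a tree with at most three leaves. The step is of one of two kinds.

* A *purchase* adds $R$ to $A$ and removes its vertices from $U$.
* A *carve* removes from $U$ a set $S$ that meets $R$ in $Q$ and an upper segment of the stem. This set becomes a *child* piece with $R_S=R[S]$. The stem edge leaving $S$ is its *exit edge*, with lower end $z_S$. The carve *cuts* the set $C(S)$ of edges between $S$ and $(U\setminus S)\cup V(A)$.

The output $T$ consists of all final root trees and all exit edges. It is a spanning tree, because each exit edge ends in the parent's root tree or in a sibling carved later. Every step puts a new vertex into a root tree, so there are at most $n$ steps. No edge is cut twice.

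We keep track of cut edges by *requests*. At a carve, we place a request of weight $x_e$ at each end of each $e\in C(S)$. Then every request in $S$, old or new, leaves a copy at its present position in the child and itself moves to $z_S$.

Let $b(X)$ denote the weight of the requests in $X\subseteq U$ just before a step. Let $\Phi$ be the sum of weight times height over all requests in all pieces.

For a step of scale $h$, put
$$\Delta=h/(24L^2),\qquad\delta=\Delta/20 .$$
We use the following terms, all relative to the current step.

* An edge is *short* if $c_e\le\delta$, and *long* otherwise.
* A bundle is *small* if its size is at most $\varepsilon h$. It is *intact* if its frame lies in $U$.
* A vertex set *splits* a bundle if it contains some, but not all, of its frame.
* A *top* is a small bundle with no parent of size at most $12h$. An edge lies in at most one top.
* A short edge is *ripe* if it lies in no top. It then lies in a bundle of size in $(\varepsilon h,12h]$.
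* An edge is *loose* if it lies in a top that is not intact.

Write $\operatorname{ripe}(X)$ and $\operatorname{loose}(X)$ for the volumes of the ripe and loose edges of $G[U]$ with an end in $X$.

### 3.3. One step

The next two lemmas are proved together, by induction over the steps. Lemma 3.2 shows in particular that the height of a vertex never increases, even when the vertex passes to a child. Hence scales do not increase within a piece, or from a carve to the steps of its child.

**Lemma 3.1.** *Suppose that a small bundle $B$ is not intact, and that its frame contains a vertex $z\in U$ of height greater than $\varepsilon h$. Then an earlier carve split $B$ while it was small and intact. In particular, its level is less than $L$.*

*Proof.* Consider the first moment at which the frame is not contained in the set $U$ of the piece holding $z$. If the frame then lies in $U\cup V(A)$, it meets $A$. By (B1), the height of $z$ is from then on at most the size of $B$, a contradiction. So a carve split $B$. The last claim follows from Lemma 3.2(c3) for that carve. ∎

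**Lemma 3.2.** *A step, together with an index $i\in\{0,\dots,L\}$, can be chosen in polynomial time so that the following hold.*

**(a)** *The spine has length at most $h$, and its vertices have height at least $3h/4$. The step charges some intact tops whose frames meet $Q$, each at most its volume. The total charge $\chi$ is at most $2K\delta$, and is at least $2^i\delta$ if $i\ge1$. Some edges of $Q$, of total length at most $\chi/K$, are designated free. For $u,v\in V(R)\cap U$,*
$$d_R(u,v)\le9M\,d_{G[U]}(u,v)+2\,(\text{length of the free edges of }R[u,v]).\tag{3.1}$$

**(b)** *In a purchase, either $i=L$, or there is a set $W\subseteq U$ whose heights all drop by at least $3h/4$ and for which $b(W)\ge K$ or $\operatorname{ripe}(W)\ge Kh$.*

**(c)** *In a carve, the heights in $U\setminus S$ do not change. Those in $S$ are at least $3h/4$ before the step and at most $h/3$ after it. The set $S$ contains the frames of the charged tops. It also contains a set $W'$ together with both ends of every short edge of $G[U]$ meeting $W'$. Furthermore:*

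* **(c1)** *The short edges of $C(S)$ have total weight $\kappa$, where*
$$h\kappa=O(L^2)\big(h+\operatorname{ripe}(W')+\operatorname{loose}(W')\big)+O(L^4)\chi .$$
* **(c2)** *Copying and moving the old requests changes $\Phi$ by at most $\Delta/2-\Delta\,b(S)/4$.*
* **(c3)** *The small intact bundles split by $S$ have level less than $L$ and total volume $O(\varepsilon L^3K)h$.*
* **(c4)** *The short edges of $G[S]$ lying in no top of level $L$ have total volume at most $25Kh$.*

*Proof.* Put $\theta_i=h-ih/(4L)$. We proceed in stages $i=0,1,\dots,L$. Stage $i$ starts with a spine that satisfies (a) and has all heights at least $\theta_i$. It either completes the step or produces a spine for stage $i+1$. Only the last spine is used and charged for. Stage 0 starts with a single highest vertex and $\chi=0$. At stage $L$ we purchase.

*The sets $W_t$.* Let $i<L$. For $z\in U$ define
$$\psi(z)=\eta(z)-d_{G[U]}(z,V(R)\cap U).$$
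Put $W_t=\{z:\psi(z)\ge t\}$ and $W=W_{\theta_{i+1}}$. The function $\psi$ is 2-Lipschitz on $G[U]$, equals $\eta$ on $R$, and does not decrease along a shortest path towards $R$.

A purchase lowers the height of $z$ by at least $\psi(z)$. So if $b(W)\ge K$ or $\operatorname{ripe}(W)\ge Kh$, we purchase, and (b) holds. Assume from now on that neither inequality holds.

The frames of the small bundles meeting $W$ lie within distance $3h$ of a vertex of $Q$, in the graph on which the hierarchy was built. Apply (B2) with $r\in(6h,12h]$. For each $j<L$,
$$\text{the tops of level }j\text{ whose frames meet }W\text{ have total volume less than }24\cdot2^jh.\tag{3.2}$$
By (B1), those of levels $1,\dots,L-1$ have total size less than $24Lh$. The short edges of $G[U]$ that meet $W$ and lie in no top of level $L$ have volume at most $25Kh$. By Lemma 3.1, they include all loose edges of $G[U]$ meeting $W$.

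Put $\mu(t)=h+\operatorname{ripe}(W_t)+\operatorname{loose}(W_t)$. On $[\theta_{i+1},\theta_i]$, the monotone functions $\mu(t)$ and $1+b(W_t)$ vary by factors of at most $2^{L+5}$ and $2^{L+1}$, respectively. This interval consists of $3L$ bands of width $2\Delta$. Hence some band $[t-\Delta,t+\Delta]$ satisfies
$$\mu(t-\Delta)\le2\mu(t+\Delta),\qquad b(W_{t-\Delta})\le2b(W_{t+\Delta})+1.\tag{3.3}$$
Fix this $t$ and put $W'=W_{t+\Delta}$.

*An auxiliary digraph.* For each edge $e=uv$ of $G[U]$ and each of its directions, create an *ordinary* arc $(u,v)$ of cost
$$c_e+\eta(u)-\eta(v)\in[0,2c_e].$$
Next, take each intact top $B$ of level greater than $i$ whose frame meets $W$. For every edge $e$ that has both ends in this frame and length at most the size of $B$, add *discounted* arcs in both directions, belonging to $B$. They cost $c_e/M$ if the level of $B$ is less than $L$. If the level is $L$, they cost zero and are called *free*.

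Let $\varphi(z)$ be the minimum cost of a path from $W_t$ to $z$. For every $z$ with $\varphi(z)\le\delta$, fix a cheapest such path, breaking ties by length.

The *excess* of a path from $p$ to $z$ is its length plus $\eta(p)-\eta(z)$. It is at most the cost of the path plus twice the length of its discounted arcs. Also, $\psi(z)$ is at least $\psi(p)$ minus the excess.

*Case 1: some fixed path has discounted length at least $\delta$.* The next spine is its shortest prefix with this property. This prefix has discounted length at most $2\delta$, and so has excess at most $5\delta=\Delta/4$. It therefore lies in $W$. Its heights are at least $\theta_{i+1}$, and its length is at most $h/4+5\delta\le h$.

The arcs of this spine belonging to a top $B$ have total length at most the size of $B$. Otherwise, replacing the segment from the first to the last of them by a shortest path in the frame would reduce the cost or, for level $L$, would reduce the length without raising the cost.

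If $B$ has level $j$, charge it $2^j$ times the length of its arcs on the spine. By (B1) this is at most its volume. Designate the edges of the free arcs as free. The bounds involving $\chi$ in (a) follow, with index $i+1$.

To prove (3.1), take a segment of the new spine whose ends are at distance $d$ in $G[U]$. Let its ordinary, nonfree discounted, and free arcs have lengths $a_0,a_1,a_2$. The segment is cheapest, so it costs at most $2d$. This gives $a_1\le2Md$. The height gained on its ordinary arcs is at most $d+a_1+a_2$, so $a_0\le3d+a_1+a_2$. Its length is thus at most $(4M+3)d+2a_2$.

Now let $u$ lie on the new stem and $v$ on the spine, and let $o$ be the vertex where the two meet. Then
$$d_R(u,o)=\eta(o)-\eta(u)\le d_{G[U]}(u,v),\qquad d_{G[U]}(o,v)\le2d_{G[U]}(u,v).$$
This gives (3.1) with coefficient $8M+7\le9M$. Finally, the stem is itself a shortest path. We pass to stage $i+1$.

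*Case 2: every fixed path has discounted length less than $\delta$.* We carve $S=\{z:\varphi(z)\le\tau\}$ for some $\tau\in[0,\delta]$ chosen below. The bound on the excess gives
$$W_t\subseteq S\subseteq W_{t-\Delta/4}\subseteq W .$$
This proves (c4). The containment claims in (c) hold because $\psi$ is 2-Lipschitz and $V(Q)\subseteq W'$.

Arcs directed upwards along a shortest path from $A$ cost zero. So no shortest path from a vertex of $U\setminus S$ to $A$ meets $S$. Thus the heights outside $S$ are unchanged, and $S$ meets the stem in an upper segment. Since $z_S\notin W_t$, we have $\eta(z_S)<t$.

Let $\eta'$ denote height in the child. For $z\in W_t$, a shortest path to $R$ stays in $W_t$, so $\eta'(z)\le\eta(z)-\psi(z)$. For any $z\in S$, its fixed path stays in $S$, so
$$\eta'(z)\le\eta(z)-t+\Delta/4\le h/3 .$$

An old request at $z\in S$ changes $\Phi$ by its weight times $\eta'(z)+\eta(z_S)-\eta(z)$. This factor is at most $\Delta/4$ on $S$ and at most $-\Delta$ on $W'$. By (3.3), $b(W')\ge(b(S)-1)/2$. This gives (c2).

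It remains to choose $\tau$. Take it uniformly at random in $[0,\delta]$, and note that $\varphi$ is 2-Lipschitz.

First, $\varphi$ is constant on the frame of a discounted top of level $L$. On the frame of any other discounted top, it varies by at most the size divided by $M$. So some discounted top is split with probability at most $24Lh/(M\delta)\le1/4$.

Second, a short edge of $G[U]$ that meets $W$ and lies in no discounted top is ripe, loose, or in a top of level at most $i$. No short edge joins $S$ to $A$. By (3.2), the expected weight of the short edges of $C(S)$ lying in no discounted top is at most
$$(2/\delta)\big(\mu(t-\Delta)+48\cdot2^ih\big).$$

Third, consider a small intact bundle whose frame meets $\{\varphi\le\delta\}$. If it is contained in a top of level $L$, then that top is intact by Lemma 3.1, and the bundle is never split. Otherwise its frame lies in $W$, and it is split with probability at most $2\varepsilon h/\delta$. Bundles of this second kind have total volume at most $25(L+1)Kh$. So the expected volume split is $O(\varepsilon L^3K)h$.

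By Markov's inequality, some $\tau$ splits no discounted top and exceeds neither expectation by a factor of more than 4. We find it by trying all breakpoints of $\varphi$. This proves (c3). It also proves (c1), by (3.3) and because $2^ih=O(L^2)\chi$ for $i\ge1$. ∎

One rule completes the algorithm. A child $S$ inherits the hierarchy of its parent, unless $\operatorname{loose}(W')\ge h$. In that case we *rebuild*: the child receives a new hierarchy on the short edges of $G[S]$. Edges that are long at this point remain long.

### 3.4. The charges

Spread the charge on each top over its edges in proportion to their volumes. In addition, charge its own volume to every edge counted in $\operatorname{ripe}(W')$ at a carve, or in $\operatorname{ripe}(W)$ at a purchase with $i<L$. Let $\Pi$ be the sum of all charges, and put
$$Z=\sum_{\text{carves}}h\,x(C(S)),\qquad N=\sum_{\text{carves}}h .$$

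Say that a step *lowers* the vertices of $S$ if it is a carve, and those of $W$ if it is a purchase with $i<L$. A lowered vertex has height at least $3h/4$ before the step and at most $h/3$ after it. Therefore:
$$\text{the scales of successive steps lowering a given vertex fall by a factor of at least }2.\tag{3.4}$$

**Lemma 3.3.** *We have $\sum_{\rm carves}\operatorname{loose}(W')\le2N$ and $\Pi\le O(L^2)Y+N$.*

*Proof.* By Lemma 3.1, every edge counted in $\operatorname{loose}(W')$ lies in a bundle that was split while small and intact. At a rebuild this edge leaves its hierarchy for good. Hence (c3) gives
$$\sum_{\rm rebuilds}h\le\sum_{\rm rebuilds}\operatorname{loose}(W')=O(\varepsilon L^3K)N.\tag{3.5}$$
At the other carves $\operatorname{loose}(W')<h$. This proves the first claim.

A bundle is charged as a top at most once. Indeed, after such a charge its frame lies in one piece and meets the root tree. So the heights in the frame stay at most the size of the bundle. A second charge, at scale $h'$, would require a frame vertex of height at least $3h'/4$, while the size is at most $\varepsilon h'$.

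Within one hierarchy, an edge lies in at most $L+1$ bundles. It is charged as ripe only when one of its ends is lowered and one of these bundles has size in $(\varepsilon h,12h]$. By (3.4), this happens $O(L\log(1/\varepsilon))=O(L^2)$ times.

So within one hierarchy, an edge is charged $O(L^2)$ times its volume. The charges received by the edges in their last hierarchies therefore total $O(L^2)Y$.

Every other charge is received in a hierarchy that the edge later leaves, as a short edge of $G[S]$ at a rebuild. Fix such a rebuild, of scale $h$. By (c4), the edges in no top of level $L$ have received $O(L^2K)h$ in the old hierarchy.

Now take an edge of $G[S]$ in a top $B$ of level $L$. At all earlier steps concerning this edge and hierarchy, $B$ was also a top, so the edge was never ripe. Nor was $B$ charged earlier, since its frame contains a vertex of height at least $3h/4$. So such edges have received only charges from the present step, at most $2K\delta$ in total.

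By (3.5), all rebuilds together account for $O(\varepsilon L^5K^2)N\le N$. ∎

**Lemma 3.4.** *We have $\Pi=O(L^2)Y$ and*
$$\sum_{\rm carves}h\big(b(S)+x(C(S))\big)=O(L^8)Y,\qquad K\sum_{\rm purchases}h=O(L^6)Y .$$

*Proof.* A long cut edge contributes $O(L^2)$ times its volume to $Z$. So (c1) and Lemma 3.3 give
$$Z=O(L^6)Y+O(L^4)N .$$

Every carved set $S$ is a nonempty proper subset of $V$, so some edge $e\in F$ has exactly one end in it. Assign the carve to that end of $e$. The edge $e$ is cut by this carve or by an earlier one, at a scale $h_e\ge h$. By (3.4), the scales assigned to one end of $e$ sum to at most $2h_e$. Since $x_e\ge L^5$, we obtain $N\le4Z/L^5$.

For large $L$ it follows that $Z=O(L^6)Y$, $N=O(L)Y$, and $\Pi=O(L^2)Y$.

The potential $\Phi$ starts at zero and is never negative. The new requests of a carve, with their copies, add at most $3h\,x(C(S))$ to it. A purchase never raises $\Phi$, and one with $b(W)\ge K$ lowers it by at least $3Kh/4$. By (c2),
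$$\sum_{\rm carves}\frac{\Delta\,b(S)}4+\sum_{\substack{\text{purchases}\\ b(W)\ge K}}\frac{3Kh}4\le3Z+N .$$
Every other purchase has $i=L$ or $\operatorname{ripe}(W)\ge Kh$, and so makes charges of at least $K\delta$. Both bounds follow. ∎

### 3.5. The cost of the tree

*Proof of Theorem 2.2.* We declare some edges of $T$ *bought*. The left side of (2.1) is then at most
$$K\cdot(\text{bought length})+\sum_{e=uv\in E}x_e\cdot(\text{unbought length of }T[u,v]).\tag{3.6}$$

*Bought edges.* All edges added by purchases are bought. Each purchase adds length at most $2h$.

In a piece $P$, the final root tree consists of $R_P$ and purchased subtrees hanging from it. Let $\lambda_p$ be the total length of those hanging from the vertex $p\in R_P$. Define a measure $\nu$ on $R_P$ that gives mass $9M\lambda_p$ to each vertex $p$, and has density 2 on the free edges.

We also buy every path $I\subseteq R_P$ with $\nu(I)\ge c(I)/2$. Each such path lies in one of at most three maximal paths of $R_P$. Along each of these, a minimal subfamily with the same union covers every point at most twice. So this rule buys length at most $12\nu(R_P)$.

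By Lemmas 3.2(a) and 3.4, the first term of (3.6) is
$$O(\Pi)+O(M)\,K\sum_{\rm purchases}h=O(L^9)Y .$$

*Unbought edges.* Fix an edge $e=uv$, and let $P$ be the smallest piece containing both ends. From each end, follow $T$ until it reaches the final root tree of $P$. Call the two arrival points $a$ and $a'$. These two routes pass through exactly the children of $P$ through which the requests of $e$ move. If $e$ is never cut, both routes are empty.

A passage through a child $S$ has two parts. The first is a route to the root tree of $S$, which is described in the same way by the copy of the request. The second follows that root tree and the exit edge, and has unbought length at most $2h$, where $h$ is the scale at which $S$ was carved.

The total weight passing through $S$ is $b(S)+x(C(S))$. By Lemma 3.4, all routes together contribute $O(L^8)Y$ to (3.6).

It remains to account for the path from $a$ to $a'$. Inside $G[P]$, every vertex of a child $S$ is within distance $3h$ of $z_S$. Thus $d_{G[P]}(a,a')$ is at most $c_e$, plus $3h$ for each passage of the two routes through a child of $P$. By Lemma 3.4 again,
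$$\sum_{e\in E}x_e\,d_{G[P]}(a,a')=O(L^8)Y .$$

Let $p,p'$ be the vertices of $R_P$ from which $a,a'$ hang, and let $I=R_P[p,p']$. Outside $I$, the tree path from $a$ to $a'$ is bought. If $p\ne p'$, then (3.1), applied to the carve that created $P$, gives
$$c(I)\le9M\big(d_{G[P]}(a,a')+\lambda_p+\lambda_{p'}\big)+2\,(\text{free length of }I)\le9M\,d_{G[P]}(a,a')+\nu(I).$$
So either $I$ is bought, or $c(I)\le18M\,d_{G[P]}(a,a')$.

These paths contribute $O(ML^8)Y=O(L^{11})Y$ to (3.6), which proves (2.1). ∎

## 4. A remark on general concave functions

It remains to show that every other concave cost fails. This already happens for universes consisting of one point. We adapt the girth example given in [12] for linear costs.

*Proof of Theorem 1.1, 3 implies 1.* Suppose that some $\lambda\ge4$ satisfies $f(\lambda x)\le\lambda f(x)/2$ for all $x>0$. For $\lambda^m\le t<\lambda^{m+1}$, concavity gives
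$$f(tx)\le t\,2^{-m}f(x)\le2\,t^{1-1/\log_2\lambda}f(x),$$
which is (1.1).

So if (1.1) fails, then for every $\lambda\ge4$ there is an $x>0$ with $f(\lambda x)>\lambda f(x)/2$. By concavity, $f(tx)\ge tf(x)/2$ for all $0\le t\le\lambda$.

Take a connected cubic graph with $n$ vertices, girth $g$, and unit costs. Choose $x$ as above for $\lambda=3n/2$, and put demand $x$ between the ends of every edge. Routing each demand on its own edge costs $3nf(x)/2$.

Any spanning tree omits more than $n/2$ edges, and the demand of each omitted edge uses at least $g-1$ tree edges. No load exceeds $\lambda x$. So the tree costs at least $n(g-1)f(x)/4$. Hence
$$\mathrm{OPT}_{\rm tree}/\mathrm{OPT}_{\rm path}\ge(g-1)/6,$$
and $g$ can be arbitrarily large. ∎

For $f(x)=x^\alpha$, the same computation applies whenever $3n/2\le2^{1/(1-\alpha)}$. Cubic graphs of girth $\Omega(\log n)$ then give $C_\alpha=\Omega(1/(1-\alpha))$. Thus the best constant in Theorem 2.1 does grow polynomially in $1/(1-\alpha)$. We have not tried to optimize the degree.
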